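# Exact Joint Eigenvalue Distributions of Complex Correlated Non-Central Wishart and Gamma-Wishart Matrices from a Poisson Growth Process

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $W=X^HX$, where the $n\times m$ matrix $X$ has mean $\Upsilon$ and independent complex Gaussian rows with common covariance $\Sigma>0$. We give an exact representation of the joint law of the eigenvalues of $W$, with no restriction on $n$, $m$ or $\Upsilon$. From tensor products of representations of the unitary group we construct a vector of $m$ integers which grows by unit steps at the points of a Poisson process. The ordered eigenvalues are jointly distributed as the times at which its coordinates reach $n-m+1,\dots,n$. For $m=1$ this is the classical identity between the non-central chi-square law and a difference of Poisson variables. The distribution function of every eigenvalue becomes a series of probabilities, with a Poisson bound on the truncation error. Gamma-Wishart matrices with integer parameter $\alpha\ge n\ge m$ have a second representation, with finite-dimensional initial data. As consequences, for $n\ge m$ we bound the whole spectrum stochastically, from both sides, by central Wishart spectra with random degrees of freedom. We also bound, uniformly in $n$, the total variation change in the spectrum below a given level when the parameters are changed.

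## 1. Introduction

The eigenvalues of a complex Wishart matrix are the power gains of the parallel modes of a multiple-antenna channel, and they are the basic invariant statistics of multivariate analysis [2]. A line-of-sight path makes the matrix non-central, and closely spaced antennas make it correlated. If the line-of-sight path is itself randomly shadowed, one obtains the gamma-Wishart matrices of [3].

When only one of the two effects is present, the eigenvalue distributions are given by determinants; see [4] for correlated central matrices and [5] for uncorrelated non-central ones. When both are present, the joint density is known as a series of invariant polynomials in two matrix arguments [6, 7], whose terms have mixed signs. Dharmawansa and McKay [1] found simple formulas in several cases with a rank-one mean. They treated the minimum eigenvalue for $n=m$, for $m=2$ and for $(n,m)=(4,3)$, and the maximum eigenvalue for $m=2$. They also treated some gamma-Wishart matrices of order two and three, and left general parameters as an open problem. Later work rewrote their minimum eigenvalue formula with Marcum functions [8] and returned to the $2\times2$ case [9].

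For $m=1$ there is a complete probabilistic answer, due to Johnson [10]. If $N_1$ and $N_2$ are independent Poisson variables with means $x/\Sigma$ and $\Upsilon^H\Upsilon/\Sigma$, then
$$P(W\le x)=P(N_1-N_2\ge n).\tag{1}$$
Thus $W$ is the time at which a Poisson process, started from a random negative integer, reaches level $n$.

In this paper we show that (1) has an exact counterpart in every dimension, for all eigenvalues jointly. Integers label the irreducible representations of $U(1)$, and we replace them by the labels of the irreducible representations of $U(m)$. Adding one becomes a tensor product with the defining representation, and subtracting one becomes a tensor product with its conjugate. The mean determines the starting point of the resulting process, the covariance drives its growth, and $n$ enters only as the level to be crossed (Theorem 1). The matrices $\Sigma$ and $\Upsilon^H\Upsilon$ need not commute. Theorem 2 gives a second representation for gamma-Wishart matrices with integer $\alpha\ge n\ge m$, which explains the finite sums found in [1] and extends them to every order.

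The representation is not a determinantal formula, and we do not claim that its series can be summed efficiently for large $m$. Its advantage is that every term is a probability, so that different ensembles can be compared. For $n\ge m$, Theorem 3 bounds the effect of the mean from both sides by a random number of extra degrees of freedom. Theorem 4 is a total variation estimate which is uniform in $n$. Theorem 5 gives comparisons for gamma-Wishart matrices with integer $\alpha\ge n\ge m$.

Several ingredients have a history. For $\Upsilon=0$ our process is the Robinson–Schensted shape of a Poissonized random word. Its links with central Wishart matrices are well established [11–14], and we claim no novelty in that case. Processes defined by decomposing successive tensor products go back to Biane [15]; see also [16]. Lemma 4 is a variant of the law of large numbers of Keyl and Werner [17]. Lemma 2 is an infinitesimal form of the decomposition of $L^2(U(m))$ under $U(m,m)$ studied by Kashiwara and Vergne [18], and we prove it directly. The new step is to use this symmetry to show that certain crossing probabilities do not change as the process is deformed to its classical limit, which is the Wishart matrix.

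## 2. Preliminaries and New Matrix Integrals

### 2.1. Preliminaries

We write $|\cdot|$ for the determinant, $\operatorname{etr}=\exp\operatorname{tr}$, and $\ge$ for the usual order on Hermitian matrices. The number of positive eigenvalues of $B$ is $n_+(B)$. Eigenvalues of $W$ and $V$ are listed in *increasing* order, $\lambda_1\le\dots\le\lambda_m$. Throughout, $G$ is an $n\times m$ matrix of independent $\mathcal{CN}(0,1)$ variables and $dU$ is the Haar probability measure on $U(m)$.

For random vectors, $\xi\le_{st}\xi'$ means that $Eh(\xi)\le Eh(\xi')$ for every bounded Borel function $h$ which is non-decreasing in each coordinate. This is equivalent to a coupling with $\xi_k\le\xi_k'$ for all $k$, and it is preserved under weak limits [19].

**Definition 1 (Non-Central Wishart Distribution).** Let $\Sigma>0$, $\Upsilon\in\mathbb C^{n\times m}$ and $X=\Upsilon+G\Sigma^{1/2}$. Then $W=X^HX$ is a correlated non-central Wishart matrix. We put
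$$M=\Sigma^{-1/2}\Upsilon^H\Upsilon\,\Sigma^{-1/2},$$
a Hermitian form of the non-centrality parameter. Whenever $S+S^H\ge0$,
$$E\operatorname{etr}(-SW)=|I+\Sigma S|^{-n}\operatorname{etr}\!\big(-\Upsilon^H\Upsilon S(I+\Sigma S)^{-1}\big).\tag{2}$$

**Definition 2 (Gamma-Wishart Distribution).** Let $n,\alpha\ge m$ and $\Omega>0$. In Definition 1, take $\Upsilon$ random and independent of $G$, with $\Upsilon^H\Upsilon$ having density proportional to $|B|^{\alpha-m}\operatorname{etr}(-\Omega B)$ on $B>0$. We then write $V=X^HX\sim\Gamma\mathcal W_m(n,\alpha,\Sigma,\Omega)$. Averaging (2) gives
$$E\operatorname{etr}(-SV)=|I+\Sigma S|^{\alpha-n}\,\big|I+(\Sigma+\Omega^{-1})S\big|^{-\alpha}.\tag{3}$$

We use standard facts about $U(m)$; see [20]. Its irreducible representations $\pi_\nu$ are indexed by *signatures*, that is, integer vectors $\nu_1\ge\dots\ge\nu_m$. Their characters and dimensions are $\chi_\nu$ and $d_\nu$. Let $\mathbb V$ and $\overline{\mathbb V}$ denote $\mathbb C^m$ with $U$ acting as $U$ and as $\overline U$, and let $\varepsilon_j$ be the unit vectors of $\mathbb Z^m$.

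* **(R1)** $\pi_\nu\otimes\mathbb V=\bigoplus_j\pi_{\nu+\varepsilon_j}$ and $\pi_\nu\otimes\overline{\mathbb V}=\bigoplus_j\pi_{\nu-\varepsilon_j}$, where terms which are not signatures are omitted.
* **(R2)** If $\pi_\kappa$ occurs in $\pi_\nu\otimes\pi_\mu$, then $\kappa-\nu$ is a weight of $\pi_\mu$. Hence $\mu_m\le\kappa_k-\nu_k\le\mu_1$ for all $k$.
* **(R3)** Multiplying $\pi_\nu$ by $|U|^n$ adds $n$ to every coordinate of $\nu$.

In any unitary representation $\pi$, the orthogonal projector onto the sum of all copies of $\pi_\nu$ is
$$P_\nu=d_\nu\int\overline{\chi_\nu(U)}\,\pi(U)\,dU.\tag{4}$$

**Definition 3 (State).** A state is a positive operator $\rho$ of trace one on a separable Hilbert space $\mathcal H$ which carries a continuous unitary representation $\pi$ of $U(m)$. Its *characteristic function* is $\varphi(U)=\operatorname{tr}(\rho\,\pi(U))$. Its *signature* is the random signature with law $\operatorname{tr}(\rho P_\nu)$.

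Characteristic functions multiply under tensor products. For a matrix $B\ge0$, the two *Poisson states*
$$\rho_B^{+}=\operatorname{etr}(-B)\bigoplus_{b\ge0}\frac{B^{\otimes b}}{b!}\ \text{ on }\bigoplus_{b\ge0}\mathbb V^{\otimes b},\qquad 
\rho_B^{-}=\operatorname{etr}(-B)\bigoplus_{b\ge0}\frac{\overline B^{\otimes b}}{b!}\ \text{ on }\bigoplus_{b\ge0}\overline{\mathbb V}^{\otimes b}$$
have characteristic functions $\operatorname{etr}\big(B(U^{\pm1}-I)\big)$. By Schur–Weyl duality, the signature of $\rho_B^+$ is a partition $\mu$ with law
$$P(\mu)=\operatorname{etr}(-B)\,\frac{C_\mu(B)}{(\mu_1+\dots+\mu_m)!},\tag{5}$$
where $C_\mu$ is the complex zonal polynomial [2]. The signature of $\rho_B^-$ is distributed as $(-\mu_m,\dots,-\mu_1)$.

**Definition 4 (Growth Process).** Let $\rho$ be a state, let $A>0$, and put $\hat A=A/\operatorname{tr}A$. For $j\le a$, let $P^{(j)}_\kappa$ act on $\mathcal H\otimes\mathbb V^{\otimes a}$ as the projector (4) of $\mathcal H\otimes\mathbb V^{\otimes j}$, and as the identity on the other factors. Define random signatures $\nu^{(0)},\nu^{(1)},\dots$ by
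$$P\big(\nu^{(0)}=\kappa^0,\dots,\nu^{(a)}=\kappa^a\big)=\operatorname{tr}\Big[(\rho\otimes\hat A^{\otimes a})\,P^{(0)}_{\kappa^0}\cdots P^{(a)}_{\kappa^a}\Big].\tag{6}$$
Let $a(x)$ be an independent Poisson process of rate $\operatorname{tr}A$. The growth process with *initial state* $\rho$ and *intensity* $A$ is $\nu(x)=\nu^{(a(x))}$. Its *crossing times* at the integer level $n$ are
$$T_k(n)=\inf\{x\ge0:\ \nu_k(x)\ge n-m+k\},\qquad k=1,\dots,m.$$

For $i\le j$, the projector $P^{(i)}_\kappa$ commutes with the action of $U(m)$ on $\mathcal H\otimes\mathbb V^{\otimes j}$. By (4), all the projectors in (6) therefore commute, and (6) is a consistent family of probability laws. By (R1), each step increases exactly one coordinate by one. Since (6) is linear in $\rho$, mixing initial states mixes the processes.

Put $N_n(\nu)=\#\{k:\nu_k+m-k\ge n\}$. The numbers $\nu_k+m-k$ decrease strictly with $k$, so
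$$T_k(n)\le x\iff N_n(\nu(x))\ge k.\tag{7}$$

### 2.2. New Matrix Integrals

For a set $\mathcal S$ of signatures, let
$$(\Pi_{\mathcal S}f)(U)=\sum_{\nu\in\mathcal S}d_\nu\int\overline{\chi_\nu(g)}\,f(Ug)\,dg.$$
This is the orthogonal projector of $L^2(U(m))$ onto the closed span of the matrix entries of the $\pi_\nu$ with $\nu\in\mathcal S$. It commutes with the Laplacian, so it is bounded on every Sobolev space and continuous on $C^\infty(U(m))$. We write $\Pi_k$ when $\mathcal S=\{\nu:N_0(\nu)=k\}$.

Fix $0=x_0<x_1<\dots<x_p$ and $k_1,\dots,k_p\in\{0,\dots,m\}$. Let $c$ be a positive definite matrix, and let $L$ be holomorphic near $\{c(U-I)c:U\in U(m)\}$. Define
$$\mathcal J_c(L)=\big[\Pi_{k_p}w_p\cdots\Pi_{k_1}w_1L_c\big](I),\tag{8}$$
where
$$L_c(U)=L\big(c(U-I)c\big),\qquad w_i(U)=\operatorname{etr}\big((x_i-x_{i-1})\,c(U-I)c\big).$$
In (8), each $w_i$ acts by multiplication and each operator acts on everything to its right. The first lemma interprets this iterated integral.

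**Lemma 1.** *Let $\nu(\cdot)$ have intensity $A=c^2$ and an initial state with characteristic function $\varphi$. Its law depends on the state only through $\varphi$, and*
$$P(\nu(x)=\kappa)=d_\kappa\int\overline{\chi_\kappa(U)}\,\varphi(U)\operatorname{etr}\big(xA(U-I)\big)\,dU.\tag{9}$$
*If $L_c(U)=|U|^{-n}\varphi(U)$ for an integer $n$, then*
$$\mathcal J_c(L)=P\big(N_n(\nu(x_i))=k_i,\ i=1,\dots,p\big).$$

*Proof.* See Appendix A.

For skew-Hermitian $K$ let $R_Kf(U)=\frac{d}{dt}f(Ue^{tK})|_{t=0}$, and extend $R_K$ complex-linearly in $K$. A smooth map $v:U(m)\to\mathbb C^{m\times m}$ defines a derivation of $C^\infty(U(m))$ by
$$\partial_vf(U)=\big(R_{U^{-1}v(U)}f\big)(U).$$
If $f$ extends holomorphically, this is its derivative at $U$ in the direction $v(U)$.

**Lemma 2.** *If $v(U)=K_0+K_1U+UK_2$ with constant complex matrices $K_0,K_1,K_2$, then $\partial_v$ commutes with every $\Pi_k$.*

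*Proof.* See Appendix B.

Lemma 2 leads to the invariance property on which the paper rests.

**Lemma 3.** *Let $L$ be holomorphic on an open set $\mathcal O\subset\mathbb C^{m\times m}$. Let $c(t)$ be a smooth path of positive definite matrices such that $c(t)(U-I)c(t)\in\mathcal O$ for all $t$ and all $U\in U(m)$. Then $\mathcal J_{c(t)}(L)$ does not depend on $t$.*

*Proof.* See Appendix C.

We also need a law of large numbers and a comparison principle.

**Lemma 4.** *Let $B_r\ge0$ satisfy $B_r/r\to B$ as $r\to\infty$. Let $\nu^r(\cdot)$ have initial state $\rho^-_{B_r}$ and intensity $rA$. For each $x$, the vector $\nu^r(x)/r$ converges in probability to the vector of eigenvalues of $xA-B$, in decreasing order.*

*Proof.* See Appendix D.

**Lemma 5.** *Fix the intensity, and let $T(n;\rho)$ denote the vector of crossing times at level $n$ for the initial state $\rho$. Let $\rho'$ be another state, and let $\mu$ be an independent copy of its signature. Then*
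$$T(n-\mu_1;\rho)\ \le_{st}\ T(n;\rho'\otimes\rho)\ \le_{st}\ T(n-\mu_m;\rho).$$

*Proof.* See Appendix E.

## 3. New Eigenvalue Distributions

The derivations in [1] avoid the joint eigenvalue density by working with the events $W>xI$ and $W<xI$. We work with the integer $n_+(xI-W)$, which counts the eigenvalues below $x$, at several values of $x$ at once. We shall see that the joint law of these counts is the integral (8) of the Laplace transform. Different choices of $c$ then give different probabilistic readings of the same number.

### 3.1. Correlated Non-Central Wishart Matrices

Our main result describes all the eigenvalues jointly.

**Theorem 1.** *Let $m,n\ge1$, $\Sigma>0$ and $\Upsilon\in\mathbb C^{n\times m}$ be arbitrary, and let $W$ and $M$ be as in Definition 1. For the growth process with initial state $\rho^-_M$ and intensity $\Sigma^{-1}$,*
$$\big(\lambda_1(W),\dots,\lambda_m(W)\big)\ \overset{d}{=}\ \big(T_1(n),\dots,T_m(n)\big).$$

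*Proof.* Let $L$ be the right-hand side of (2). It is holomorphic on $\mathcal O=\{S:|I+\Sigma S|\ne0\}$. For $r\ge1$ take $c_r=\sqrt r\,\Sigma^{-1/2}$. Then
$$L_{c_r}(U)=|I+r(U-I)|^{-n}\operatorname{etr}\Big(-rM(U-I)\big(I+r(U-I)\big)^{-1}\Big).$$
The matrix $I+r(U-I)=rU-(r-1)I$ is invertible for every unitary $U$. By Lemma 3, $\mathcal J_{c_r}(L)$ is the same for all $r\ge1$. We evaluate it at $r=1$ and as $r\to\infty$.

At $r=1$ we have $L_{c_1}(U)=|U|^{-n}\operatorname{etr}(M(U^{-1}-I))$. Lemma 1 gives
$$\mathcal J_{c_1}(L)=P\big(N_n(\nu(x_i))=k_i,\ i\le p\big).\tag{10}$$

For $r>1$ put $Z=I-U^{-1}$. Then $Z+Z^H\ge0$, $U-I=UZ$, and $I+r(U-I)=U(I+(r-1)Z)$. Since $U$ and $Z$ commute,
$$L_{c_r}(U)=|U|^{-n}\,|I+(r-1)Z|^{-n}\operatorname{etr}\Big(-rMZ\big(I+(r-1)Z\big)^{-1}\Big).$$
By (2), the last two factors form the Laplace transform at $Z$ of
$$B_r=X_r^HX_r,\qquad X_r=\sqrt r\,\Upsilon\Sigma^{-1/2}+\sqrt{r-1}\,G.$$
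Hence $L_{c_r}(U)=|U|^{-n}E\operatorname{etr}(B_r(U^{-1}-I))$. The expectation is the characteristic function of the mixed state $E\rho^-_{B_r}$. Given $G$, let $\nu^r(\cdot)$ have initial state $\rho^-_{B_r}$ and intensity $r\Sigma^{-1}$. Lemma 1 gives
$$\mathcal J_{c_r}(L)=E\,P\big(N_n(\nu^r(x_i))=k_i,\ i\le p\ \big|\ G\big).$$

For every $G$ we have $B_r/r\to\Sigma^{-1/2}W\Sigma^{-1/2}$. By Lemma 4, given $G$, the vector $\nu^r(x_i)/r$ converges in probability to the spectrum of
$$\Sigma^{-1/2}(x_iI-W)\Sigma^{-1/2}.$$
This matrix is almost surely non-singular, because $|x_iI-X^HX|$ is a polynomial in the real coordinates of $X$ which is non-zero at $X=0$. As $n$ and $m$ are fixed, $N_n(\nu^r(x_i))$ therefore converges in conditional probability to $n_+(x_iI-W)$. Bounded convergence yields
$$\lim_{r\to\infty}\mathcal J_{c_r}(L)=P\big(n_+(x_iI-W)=k_i,\ i\le p\big).\tag{11}$$

The right-hand sides of (10) and (11) are thus equal, for all $p$, $x_i$ and $k_i$. For each $x>0$, the event $\lambda_k(W)\le x$ coincides almost surely with $n_+(xI-W)\ge k$. By (7), the two vectors in the theorem have the same joint distribution function at all positive arguments. Both are non-negative, so they have the same law. ∎

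Taking one eigenvalue at a time gives the matrix form of (1).

**Corollary 1.** *In the setting of Theorem 1, for $1\le k\le m$ and $x>0$,*
$$P(\lambda_k(W)\le x)=\sum_{\nu:\ \nu_k\ge n-m+k}p_\nu,\tag{12}$$
*where*
$$p_\nu=d_\nu\int\overline{\chi_\nu(U)}\,\operatorname{etr}\big(x\Sigma^{-1}(U-I)+M(U^{-1}-I)\big)\,dU.$$
*The $p_\nu$ are non-negative, sum to one over all signatures, and do not involve $n$. The terms with $\sum_j|\nu_j|>t$ contribute at most $P(N>t)$, where $N$ is Poisson with mean $x\operatorname{tr}\Sigma^{-1}+\operatorname{tr}M$.*

*Proof.* The formula follows from Theorem 1 and (9). By (5), $\sum_j|\nu_j(0)|$ is Poisson with mean $\operatorname{tr}M$. Each of the $a(x)$ steps increases $\sum_j|\nu_j|$ by at most one, and $a(x)$ is independent of $\nu(0)$. ∎

The joint density has a positive expansion as well.

**Corollary 2.** *Let $n\ge m$ and $\theta=\operatorname{tr}\Sigma^{-1}$. For the process of Theorem 1, let $\tau_k$ be the first $a$ with $\nu^{(a)}_k\ge n-m+k$, and put $\tau_0=0$. With $\lambda_0=0$, the ordered eigenvalues of $W$ have density*
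$$e^{-\theta\lambda_m}\;E\prod_{k=1}^m\frac{\theta^{\tau_k-\tau_{k-1}}(\lambda_k-\lambda_{k-1})^{\tau_k-\tau_{k-1}-1}}{(\tau_k-\tau_{k-1}-1)!}.$$

*Proof.* All coordinates of $\nu^{(0)}$ are non-positive, and one coordinate moves at each step. Hence $1\le\tau_1<\dots<\tau_m$, and these are finite by Theorem 1. The time $T_k(n)$ is the $\tau_k$-th point of an independent Poisson process of rate $\theta$. Given the $\tau_k$, the spacings are therefore independent gamma variables. ∎

**Remark 1.** As a check, take $n=m$ and $M=\eta vv^H$ with $v^Hv=1$. The initial signature is $(0,\dots,0,-b)$, with $b$ Poisson of mean $\eta$. The first coordinate stays non-positive exactly when there are at most $b$ steps and each of them raises the last coordinate.

The contraction $\mathbb V\otimes\operatorname{Sym}^b\overline{\mathbb V}\to\operatorname{Sym}^{b-1}\overline{\mathbb V}$ is $\sqrt{(b+m-1)/b}$ times a co-isometry. So the step from $-b$ to $-b+1$ has probability $b\,v^H\hat Av/(b+m-1)$, and it leaves a state of the same form. Summing over the number $a$ of steps and over $b=a+t$ gives
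$$P(\lambda_1>x)=e^{-\eta}\operatorname{etr}(-x\Sigma^{-1})\sum_{a,t\ge0}\frac{\eta^t\,\big(x\operatorname{tr}(M\Sigma^{-1})\big)^a}{t!\,a!\,(m+t)_a},$$
where $(\cdot)_a$ is the rising factorial. This is Theorem 1 of [1].

**Remark 2.** If $\Upsilon$ is random and independent of $G$, Theorem 1 holds with initial state $E\rho^-_M$. This covers every gamma-Wishart matrix of Definition 2. It also covers every circularly symmetric Gaussian matrix with a non-singular $nm\times nm$ covariance, shifted by any mean. Such a matrix is the sum of $\sqrt\epsilon\,G$ and an independent matrix when $\epsilon$ is small.

### 3.2. Gamma-Wishart Matrices

When $\alpha-n$ is a non-negative integer, Lemma 3 lets us replace the initial state of Remark 2 by a finite-dimensional one. Put
$$Q=(\Sigma+\Omega^{-1})^{-1},\qquad D=Q^{1/2}\Sigma Q^{1/2},\qquad \Xi=D(I-D)^{-1},$$
so that $0<D<I$. Let $\Lambda(\Xi)$ be the operator induced by $\Xi$ on the exterior algebra $\Lambda\mathbb V$. The *binomial state*
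$$\rho_{\rm bin}=\big(|I-D|\,\Lambda(\Xi)\big)^{\otimes(\alpha-n)}\quad\text{on }(\Lambda\mathbb V)^{\otimes(\alpha-n)}$$
has characteristic function
$$\big(|I-D|\,|I+\Xi U|\big)^{\alpha-n}=|I+D(U-I)|^{\alpha-n}.$$

**Theorem 2.** *Let $V\sim\Gamma\mathcal W_m(n,\alpha,\Sigma,\Omega)$ with integers $\alpha\ge n\ge m$. For the growth process with initial state $\rho_{\rm bin}$ and intensity $Q$,*
$$\big(\lambda_1(V),\dots,\lambda_m(V)\big)\ \overset d=\ \big(T_1(\alpha),\dots,T_m(\alpha)\big).$$

*Proof.* Let $L$ be the right-hand side of (3). Since $\alpha$ and $\alpha-n\ge0$ are integers, $L$ is holomorphic on $\mathcal O=\{S:|I+Q^{-1}S|\neq0\}$. Take $c(t)=(\Sigma+t\Omega^{-1})^{-1/2}$ for $0\le t\le1$. The matrix $H=c(t)Q^{-1}c(t)$ satisfies $H\ge I$, so $\|I-H^{-1}\|<1$. Consequently
$$|I+Q^{-1}c(t)(U-I)c(t)|=|H|\,\big|U-(I-H^{-1})\big|\ne0,\tag{13}$$
and Lemma 3 applies.

At $t=0$, with $F=\Sigma^{-1/2}\Omega^{-1}\Sigma^{-1/2}$,
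$$L_{c(0)}(U)=|U|^{-n}\,|I+F(I-U^{-1})|^{-\alpha}=|U|^{-n}E\operatorname{etr}\big(M(U^{-1}-I)\big).$$
By Lemma 1 and Remark 2, $\mathcal J_{c(0)}(L)=P(n_+(x_iI-V)=k_i,\ i\le p)$.

At $t=1$ we have $c(1)=Q^{1/2}$ and
$$L_{c(1)}(U)=|U|^{-\alpha}\,|I+D(U-I)|^{\alpha-n}.$$
By Lemma 1, $\mathcal J_{c(1)}(L)=P(N_\alpha(\nu(x_i))=k_i,\ i\le p)$ for the process in the statement. The two probabilities are equal, and (7) completes the proof as before. ∎

This process runs through partitions and gains one box at each step. The minimum eigenvalue is its exit time from a finite rectangle.

**Corollary 3.** *For integers $\alpha\ge n\ge m$,*
$$P(\lambda_1(V)>x)=\operatorname{etr}(-xQ)\sum_{\alpha-m\ge\nu_1\ge\dots\ge\nu_m\ge0}d_\nu\int\overline{\chi_\nu(U)}\,|I+D(U-I)|^{\alpha-n}\operatorname{etr}(xQU)\,dU.$$
*The sum is a polynomial in $x$ with non-negative coefficients and degree at most $m(\alpha-m)$. For $n=m$ and $\alpha=m+1$,*
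$$P(\lambda_1(V)>x)=\operatorname{etr}(-xQ)\,|I-D|\sum_{a+b\le m}\frac{b!\,x^a}{(a+b)!}\,[s^bt^a]\,|I+s\Xi+tQ|,\tag{14}$$
*where $[s^bt^a]$ extracts a coefficient.*

*Proof.* The first formula follows from Theorem 2 and (9). The coefficient of $x^a$ in the sum is $(\operatorname{tr}Q)^aP(\nu_1^{(a)}\le\alpha-m)/a!$. It vanishes for $a>m(\alpha-m)$, because $\nu^{(a)}$ has at least $a$ boxes.

In the case of (14), $\nu$ must be a single column. The summand $\Lambda^b\mathbb V$ of the initial space, followed by $a$ steps, contributes
$$|I-D|\,\frac{x^a}{a!}\operatorname{tr}\big[(\Xi^{\otimes b}\otimes Q^{\otimes a})\,\mathcal A_{a+b}\big],$$
where $\mathcal A_j$ is the antisymmetrizer on $\mathbb V^{\otimes j}$. Since $\sum_j\operatorname{tr}(B^{\otimes j}\mathcal A_j)=|I+B|$, the trace equals $\binom{a+b}{a}^{-1}[s^bt^a]\,|I+s\Xi+tQ|$. ∎

For $m=2$ and $m=3$, expanding (14) recovers Corollary 3 and Theorem 5 of [1]. The matrix denoted there by $\mathbf S$ is $Q^{1/2}\Xi^{-1}Q^{1/2}$.

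## 4. New Eigenvalue Comparisons

We now compare ensembles with different parameters. In the growth process, an increase of the mean is an extra tensor factor in the initial state. A change of intensity alters the state in (6) but not the projectors.

### 4.1. Correlated Non-Central Wishart Case

Fix $\Sigma$. For $n\ge m$ and $M\ge0$, let $\lambda(n,M)$ be the vector of ordered eigenvalues of $W$. By (2), its law depends on $\Upsilon$ only through $M$, and every $M\ge0$ can occur. A random first argument denotes a mixture of these laws.

A non-central chi-square variable is a central one with a Poisson number of extra degrees of freedom. In higher dimensions this identity becomes a pair of inequalities.

**Theorem 3.** *Let $n\ge m$, $\Sigma>0$ and $M,\Delta\ge0$. Let $\mu$ be a random partition with law (5) for $B=\Delta$. Then*
$$\lambda(n+\mu_m,\,M)\ \le_{st}\ \lambda(n,\,M+\Delta)\ \le_{st}\ \lambda(n+\mu_1,\,M).$$

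*Proof.* The states $\rho^-_{M+\Delta}$ and $\rho^-_\Delta\otimes\rho^-_M$ have the same characteristic function. By Lemma 1 they give the same process. The signature of $\rho^-_\Delta$ has first coordinate $-\mu_m$ and last coordinate $-\mu_1$. Lemma 5 therefore gives
$$T(n+\mu_m;\rho^-_M)\le_{st}T(n;\rho^-_{M+\Delta})\le_{st}T(n+\mu_1;\rho^-_M).$$
Apply Theorem 1 to each term, conditionally on $\mu$. ∎

For $m=1$ the two bounds coincide. In every dimension, the law of $\mu$ depends only on the eigenvalues of $\Delta$. Starting from a zero mean gives bounds which involve only central matrices.

**Corollary 4.** *Let $n\ge m$, and let $\mu$ have law (5) for $B=M$. Let $F^0_{k,j}$ be the distribution function of the $k$-th smallest eigenvalue of a central Wishart matrix with covariance $\Sigma$ and $j$ degrees of freedom. Then*
$$E\,F^0_{k,\,n+\mu_1}(x)\ \le\ P(\lambda_k(W)\le x)\ \le\ E\,F^0_{k,\,n+\mu_m}(x).$$

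For the two extreme eigenvalues, $F^0_{k,j}$ is given by an explicit $m\times m$ determinant [4]. For a rank-one mean, $\mu_1$ is Poisson with mean $\operatorname{tr}M$.

**Remark 3.** The closest earlier comparisons assert monotonicity in the mean, without measuring its effect. They concern the eigenvalues when $\Sigma=I$ [21, 22], and the statistic $\log|I+W|$ for general $\Sigma$ [23].

For *real* correlated matrices, the lower bound of Theorem 3 fails even with $\mu_m$ replaced by zero. Take $n=m=2$ and
$$\Sigma=\operatorname{diag}(\epsilon^2,\epsilon^{-2}),\qquad \Upsilon_s=\begin{pmatrix}s&2s/\epsilon\\1&1/\epsilon\end{pmatrix}.$$
Then $\Upsilon_s^T\Upsilon_s$ increases with $s>0$. As $\epsilon\to0$, the minimum eigenvalue converges to $(s\xi_2-\xi_1)^2/(\xi_1^2+\xi_2^2)$, where $\xi_1\sim N(2s,1)$ and $\xi_2\sim N(1,1)$ are independent. The limit exceeds $1$ exactly when $\xi_2\zeta<0$, where
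$$\zeta=\frac{2s\xi_1-(s^2-1)\xi_2}{s^2+1}\sim N\Big(\frac{3s^2+1}{s^2+1},\,1\Big).$$
Let $\Phi$ be the standard normal distribution function. For $s=1$ this event has probability $\Phi(-1)+\Phi(-2)-2\Phi(-1)\Phi(-2)>0.17$. For $s=3$ its probability is at most $\Phi(-1)+\Phi(-2.8)<0.162$. So for small $\epsilon$, the larger mean gives the smaller value of $P(\lambda_1>1)$.

The next theorem lets the covariance vary too. For $B,B'\ge0$, let
$$d^2(B,B')=\operatorname{tr}B+\operatorname{tr}B'-2\big\|B^{1/2}B'^{1/2}\big\|_1,$$
where $\|\cdot\|_1$ is the trace norm. This is the squared Bures distance. It is at most $\operatorname{tr}(B^{1/2}-B'^{1/2})^2$.

**Theorem 4.** *Let $W$ and $W'$ be as in Definition 1, with the same $m$ and $n$, and with parameters $(\Sigma,M)$ and $(\Sigma',M')$. For $x>0$, let $\delta_x$ be the total variation distance (the largest difference in the probability of an event) between the laws of $(\min(\lambda_k(W),x))_{k\le m}$ and $(\min(\lambda_k(W'),x))_{k\le m}$. Then*
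$$\delta_x^2\ \le\ 1-\exp\Big(-d^2(M,M')-x\,d^2(\Sigma^{-1},\Sigma'^{-1})\Big).$$

*Proof.* For positive trace-class operators put $\mathcal F(R,R')=\|R^{1/2}R'^{1/2}\|_1$. This quantity is multiplicative over tensor products and additive over direct sums. Hence
$$\mathcal F(\rho^-_M,\rho^-_{M'})=e^{-d^2(M,M')/2}.$$

We use a standard inequality [24]. Let $P_\gamma$ be orthogonal projectors which sum to the identity, and choose a contraction $O$ with $\mathcal F(R,R')=\operatorname{tr}(OR^{1/2}R'^{1/2})$. The Cauchy–Schwarz inequality gives
$$\mathcal F(R,R')=\sum_\gamma\operatorname{tr}\big(OR^{1/2}P_\gamma R'^{1/2}\big)\le\sum_\gamma\sqrt{\operatorname{tr}(RP_\gamma)\operatorname{tr}(R'P_\gamma)}.\tag{15}$$

Put $A=\Sigma^{-1}$ and $A'=\Sigma'^{-1}$. A path of the growth process on $[0,x]$ consists of jump times $t_1<\dots<t_a\le x$ and a sequence $\gamma$ of signatures. By (6), its density is
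$$e^{-x\operatorname{tr}A}\operatorname{tr}\big[(\rho^-_M\otimes A^{\otimes a})P_\gamma\big],$$
where the projectors $P_\gamma$ do not depend on the parameters. By (15), the Hellinger affinity of the two path laws is at least
$$e^{-d^2(M,M')/2}\,e^{-x(\operatorname{tr}A+\operatorname{tr}A')/2}\sum_{a\ge0}\frac{x^a}{a!}\mathcal F(A,A')^a=e^{-[d^2(M,M')+x\,d^2(A,A')]/2}.$$
Two laws with affinity $\beta$ are at total variation distance at most $\sqrt{1-\beta^2}$. By Theorem 1, the two truncated spectra are distributed as the same function of the two paths. ∎

The bound does not involve $n$, and the covariance enters only through $x\Sigma^{-1}$ and $M$. For fixed $M$, variances whose reciprocals sum to much less than $1/x$ therefore have almost no influence on the spectrum below $x$.

### 4.2. Correlated Gamma-Wishart Case

The space $(\Lambda\mathbb V)^{\otimes(\alpha-n)}$ contains $\pi_\kappa$ with multiplicity $s_{\kappa'}(1^{\alpha-n})$, where $s$ denotes a Schur polynomial and $\kappa'$ is the conjugate partition. So the signature of $\rho_{\rm bin}$ has law
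$$P(\kappa)=|I-D|^{\alpha-n}\,s_\kappa(\Xi)\,s_{\kappa'}(1^{\alpha-n}),\qquad \alpha-n\ge\kappa_1\ge\dots\ge\kappa_m\ge0.\tag{16}$$
Let $\lambda^0(j)$ be the vector of ordered eigenvalues of a central Wishart matrix with covariance $\Sigma+\Omega^{-1}$ and $j$ degrees of freedom.

**Theorem 5.** *Let $V\sim\Gamma\mathcal W_m(n,\alpha,\Sigma,\Omega)$ with integers $\alpha\ge n\ge m$.*

*(i) If $\kappa$ has law (16), then $\lambda^0(\alpha-\kappa_1)\le_{st}\lambda(V)\le_{st}\lambda^0(\alpha-\kappa_m)$.*

*(ii) If $V'\sim\Gamma\mathcal W_m(n,\alpha,\Sigma,\Omega')$ with $0<\Omega'\le\Omega$, then $\lambda(V)\le_{st}\lambda(V')$.*

*Proof.* (i) Apply Lemma 5 at level $\alpha$ with intensity $Q$, with $\rho'=\rho_{\rm bin}$, and with $\rho$ the state on the trivial representation. Theorem 2 identifies the middle term. Theorem 1 with $M=0$ identifies the outer terms.

(ii) Let $L'$ be the Laplace transform (3) of $V'$, and use the path $c(t)=(\Sigma+t\Omega^{-1})^{-1/2}$ which belongs to $V$. Since $c(t)(\Sigma+\Omega'^{-1})c(t)\ge I$, the argument of (13) still applies. As in the proof of Theorem 2, the joint law of the counts $n_+(x_iI-V')$ is then given by $\mathcal J_{c(1)}(L')$.

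With $F=Q^{1/2}(\Omega'^{-1}-\Omega^{-1})Q^{1/2}\ge0$,
$$L'_{c(1)}(U)=|U|^{-\alpha}\,|I+D(U-I)|^{\alpha-n}\,|I+F(I-U^{-1})|^{-\alpha}.$$
The last factor is the characteristic function of $\rho'=E\rho_B^-$, where $B$ is central Wishart with $\alpha$ degrees of freedom and possibly singular covariance $F$. By Lemma 1 and (7), $\lambda(V')$ is distributed as $T(\alpha;\rho'\otimes\rho_{\rm bin})$ with intensity $Q$.

The signature $\mu$ of $\rho'$ has $\mu_1\le0$, and crossing times increase with the level. Lemma 5 gives
$$T(\alpha;\rho_{\rm bin})\le_{st}T(\alpha-\mu_1;\rho_{\rm bin})\le_{st}T(\alpha;\rho'\otimes\rho_{\rm bin}).$$
The left-hand side is distributed as $\lambda(V)$ by Theorem 2. ∎

For $m=1$, part (i) is an equality. It is the known finite mixture formula for shadowed fading with integer parameters [25].

## 5. Conclusions

The ordered eigenvalues of a complex non-central Wishart matrix, with any dimensions, any mean and any positive definite covariance, are jointly distributed as the crossing times of one Poisson growth process. Gamma-Wishart matrices with integer $\alpha\ge n\ge m$ have such a representation with a finite-dimensional initial state. These results give positive series for every eigenvalue, two-sided bounds by central ensembles when $n\ge m$, and a stability estimate which is uniform in $n$. They do not supply a fast algorithm for large $m$. Remark 3 shows that the comparison in Theorem 3 does not carry over to real matrices.

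## Appendix A. Proof of Lemma 1

For a trace-class operator $B$ on a representation space, put $f_B(U)=\operatorname{tr}(B\pi(U))$. This function is continuous and bounded by $\|B\|_1$.

By (4), $\Pi_{\mathcal S}f_B=f_{BP_{\mathcal S}}$, where $P_{\mathcal S}=\sum_{\nu\in\mathcal S}P_\nu$. Multiplying $f_B$ by $(\operatorname{tr}\hat AU)^a$ replaces $B$ by $B\otimes\hat A^{\otimes a}$. Finally,
$$w_i(U)=E\,(\operatorname{tr}\hat AU)^{a(x_i)-a(x_{i-1})},$$
and the corresponding series of operators converge in trace norm.

Start from $\varphi=f_\rho$, apply the two operations alternately, and evaluate at $U=I$. By (6), for any sets $\mathcal S_i$ of signatures,
$$\big[\Pi_{\mathcal S_p}w_p\cdots\Pi_{\mathcal S_1}w_1\varphi\big](I)=P\big(\nu(x_i)\in\mathcal S_i,\ i\le p\big),$$
where each function is taken in its continuous version. The paths are right-continuous, so the law of the process depends only on $\varphi$ and $A$. The case $p=1$ is (9).

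Now take $\mathcal S_i=\{\nu:N_n(\nu)=k_i\}$. By (R3), $\Pi_{\mathcal S_i}=|U|^n\,\Pi_{k_i}\,|U|^{-n}$. The intermediate powers of $|U|$ cancel, and the leftmost one equals $1$ at $U=I$. What remains is (8) with $L_c=|U|^{-n}\varphi$. ∎

## Appendix B. Proof of Lemma 2

The fields $K_1U$ and $UK_2$ are complex combinations of generators of left and right translations. They preserve the span of the matrix entries of each $\pi_\nu$, so they commute with $\Pi_k$. It remains to treat a constant field $v=K$.

Let $e_{ab}$ be the matrix units, and let $E^\nu_{ab}$ be their images under the differential of $\pi_\nu$. For $f(U)=\operatorname{tr}(B\pi_\nu(U))$,
$$\partial_vf(U)=\sum_{a,b}(U^{-1}K)_{ab}\operatorname{tr}\big(B\pi_\nu(U)E^\nu_{ab}\big).$$
For unitary $U$ we have $(U^{-1}K)_{ab}=\operatorname{tr}(K^T\overline Ue_{ab})$. Therefore
$$\partial_vf(U)=\operatorname{tr}\Big[(B\otimes K^T)\big(\pi_\nu(U)\otimes\overline U\big)\,\mathcal T\Big],\qquad \mathcal T=\sum_{a,b}E^\nu_{ab}\otimes e_{ab}.\tag{17}$$

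The Casimir operator $\sum_{a,b}E^\nu_{ab}E^\nu_{ba}$ is the scalar
$$C(\nu)=\sum_j\nu_j(\nu_j+m+1-2j).$$
On $\overline{\mathbb V}$, the element $e_{ab}$ acts as $-e_{ba}$ and the Casimir operator equals $m$. So the Casimir operator of $\pi_\nu\otimes\overline{\mathbb V}$ is $C(\nu)+m-2\mathcal T$. On the summand $\pi_{\nu-\varepsilon_j}$ of (R1), $\mathcal T$ is thus the scalar
$$\tfrac12\big(C(\nu)+m-C(\nu-\varepsilon_j)\big)=\nu_j+m-j.$$

By (17), $\partial_vf$ is a combination of matrix entries of those $\pi_{\nu-\varepsilon_j}$ for which $\nu_j+m-j\ne0$. Lowering a non-zero integer by one does not change whether it is non-negative. Hence $N_0(\nu-\varepsilon_j)=N_0(\nu)$ for every such $j$.

It follows that $\partial_v\Pi_k=\Pi_k\partial_v$ on finite sums of matrix entries. These are dense in $C^\infty(U(m))$, on which both operators are continuous. ∎

## Appendix C. Proof of Lemma 3

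Put $K=c(t)^{-1}c'(t)$ and
$$v_t(U)=K(U-I)+(U-I)K^H.$$
Then $\frac{d}{dt}\,c(U-I)c=c\,v_t(U)\,c$. By the chain rule, every function $f_t(U)=g\big(c(t)(U-I)c(t)\big)$ with $g$ holomorphic on $\mathcal O$ satisfies
$$\frac{d}{dt}f_t=\partial_{v_t}f_t\tag{18}$$
in $C^\infty(U(m))$. The functions $L_{c(t)},w_1,\dots,w_p$ are all of this form.

A product of solutions of (18) is a solution, because $\partial_{v_t}$ is a derivation. If $f_t$ is a solution, so is $\Pi_kf_t$, by Lemma 2 and the continuity of $\Pi_k$. Hence
$$F_t=\Pi_{k_p}w_p\cdots\Pi_{k_1}w_1L_{c(t)}$$
satisfies (18). Since $v_t(I)=0$, we obtain $\frac{d}{dt}F_t(I)=0$. ∎

## Appendix D. Proof of Lemma 4

By (9), $\nu=\nu^r(x)$ is distributed as the signature of $\rho^-_{B_r}\otimes\rho^+_{rxA}$. This state has characteristic function
$$\varphi_r(U)=\operatorname{etr}\big(rxA(U-I)+B_r(U^{-1}-I)\big).$$
By Schur's lemma, $\int\pi(gUg^{-1})\,dg=\sum_\kappa(\chi_\kappa(U)/d_\kappa)P_\kappa$. Hence
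$$E\big[\chi_\nu(U)/d_\nu\big]=\int\varphi_r(gUg^{-1})\,dg.$$
Take $U=e^{iH/r}$, where $H$ is Hermitian with eigenvalues $h_1,\dots,h_m$. The right-hand side converges to $\int\operatorname{etr}\big(i(xA-B)gHg^{-1}\big)\,dg$.

Let $Y_\nu=\operatorname{diag}\big(\nu_j+\frac{m+1}2-j\big)$. Weyl's character formula and the Harish-Chandra–Itzykson–Zuber integral combine to give Kirillov's formula
$$\int\operatorname{etr}\big(iY_\nu\,gHg^{-1}/r\big)\,dg=\frac{\chi_\nu(e^{iH/r})}{d_\nu}\prod_{a<b}\frac{\sin\big((h_a-h_b)/2r\big)}{(h_a-h_b)/2r}.$$
The product does not depend on $\nu$, and it tends to $1$.

Let $g$ be an independent Haar unitary matrix. We have shown that the Fourier transform of the law of $g^{-1}Y_\nu g/r$ converges pointwise to that of $g^{-1}(xA-B)g$. Lévy's continuity theorem gives convergence in law. Ordered eigenvalues are continuous functions of a Hermitian matrix, and those of the limit are deterministic. So $\nu/r$ converges to them in probability. ∎

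## Appendix E. Proof of Lemma 5

Fix $a$ and work on $\mathcal H'\otimes\mathcal H\otimes\mathbb V^{\otimes a}$. Let $P'_\mu$ be the projectors (4) of $\mathcal H'$. Let $P^{(j)}_\nu$ be those of $\mathcal H\otimes\mathbb V^{\otimes j}$, and let $\tilde P^{(j)}_\kappa$ be those of $\mathcal H'\otimes\mathcal H\otimes\mathbb V^{\otimes j}$. For $0\le j\le a$ and $1\le k\le m$, put $l_k=n-m+k$ and
$$\mathsf E^-_{jk}=\sum_{\nu_k+\mu_m\ge l_k}P'_\mu P^{(j)}_\nu,\qquad \mathsf E_{jk}=\sum_{\kappa_k\ge l_k}\tilde P^{(j)}_\kappa,\qquad \mathsf E^+_{jk}=\sum_{\nu_k+\mu_1\ge l_k}P'_\mu P^{(j)}_\nu.$$

Under the action on $\mathcal H'\otimes\mathcal H\otimes\mathbb V^{\otimes j}$, the range of $P'_\mu P^{(j)}_\nu$ is a sum of copies of $\pi_\mu\otimes\pi_\nu$. By (R2), it lies in the range of $\mathsf E_{jk}$ if $\nu_k+\mu_m\ge l_k$, and it is orthogonal to that range if $\nu_k+\mu_1<l_k$. Thus
$$\mathsf E^-_{jk}\le\mathsf E_{jk}\le\mathsf E^+_{jk}.\tag{19}$$

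Each of the three families is commutative, although the middle family need not commute with the other two. Let $h$ be a non-decreasing $\{0,1\}$-valued function of bits indexed by the pairs $(j,k)$. For a commuting family $\mathsf F$ of projectors, $h(\mathsf F)$ is a projector. Its range is the closed span of the subspaces
$$\bigcap_{(j,k)\in J}\operatorname{ran}\mathsf F_{jk},$$
taken over the sets $J$ whose indicator is mapped to $1$ by $h$. This description is monotone in each range. So (19) gives
$$h(\mathsf E^-)\le h(\mathsf E)\le h(\mathsf E^+).$$

Take traces against $\rho'\otimes\rho\otimes\hat A^{\otimes a}$. By (6), the middle trace is the expectation of $h$ on the indicators of the events $\nu^{(j)}_k\ge l_k$, for the initial state $\rho'\otimes\rho$. The outer traces are the corresponding expectations for the initial state $\rho$, at the independent random levels $n-\mu_m$ and $n-\mu_1$.

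Now condition on the Poisson clock. For a finite grid $x_1<\dots<x_p$, the indicators of the events $T_k\le x_i$ are among these bits when $a=a(x_p)$. Round each crossing time up to the nearest point of $\{x_1,\dots,x_p,\infty\}$. A non-decreasing function of the rounded vector is a non-increasing function of the indicators. It is therefore a constant minus a non-negative combination of functions $h$ as above. This proves both inequalities for the rounded vectors. Refining and extending the grid, and passing to weak limits in $[0,\infty]^m$, completes the proof. ∎
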